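# MAXIMUM LIKELIHOOD RECURSION WITH GUESSING AND LAPSES: CONSISTENCY WITHOUT MONOTONE SCORES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a quantal response model allows for guessing or lapses, its score function is not monotone and its likelihood can have several peaks. It is shown that, if the link has a log-concave density, maximum likelihood recursion on a bounded range still finds the target quantile of every monotone response curve. Any root of the likelihood equation may be used, and so may the posterior mean or median. Among smooth link shapes, log-concavity is exactly the condition for consistency at all guessing and lapse rates. For the logistic link with a normal prior, the result for roots extends to the whole line. Monotonicity of the response curve cannot be dropped.

## 1. Introduction and Summary

An experimenter applies stimuli at levels $x_1,x_2,\ldots$ and records responses $Y_1,Y_2,\ldots$ in $\{0,1\}$. The level $x_n$ is determined by the past $\mathfrak F_{n-1}$, and $P\{Y_n=1\mid\mathfrak F_{n-1}\}=M(x_n)$ for an unknown curve $M$. A probability $0<p<1$ is given, and one wants $x_n$ to converge to the level $\theta$ at which $M$ crosses $p$. Unless otherwise stated, we assume only that

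$$M\text{ is nondecreasing},\qquad M(x)<p\text{ for }x<\theta,\qquad M(x)>p\text{ for }x>\theta. \tag{1.1}$$

The nonadaptive maximum likelihood (ML) recursion of Wu (1985) fits a working model $M(x)=G(x-t)$, where $G(0)=p$, and takes the next observation at the fitted value of $t$. The working model need not be true. Sellke (1986) observed that when

$$\log G\ \text{ and }\ \log(1-G)\ \text{ are concave}, \tag{1.2}$$

each observation adds a nondecreasing function of $t$ to the score. He called procedures with this structure *score function rules*. He proved them consistent when the added functions have positive one-sided slopes at the origin, assuming in place of (1.1) that

$$M(\theta)=p,\qquad \inf_{\delta\le|x-\theta|\le1/\delta}(x-\theta)\{M(x)-p\}>0\quad(0<\delta<1). \tag{1.3}$$

Ying and Wu (1997) proved consistency and asymptotic normality for recursions based on generalized linear models, and used truncation to obtain consistency when such a model is wrong.

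Many working models in psychophysics and educational testing violate (1.2). A subject can be right by guessing and wrong through inattention, so one takes

$$G(u)=\gamma+(1-\gamma-\lambda)H(u+u_0). \tag{1.4}$$

Here $H$ is a c.d.f. with a positive density $h$. The guessing rate $\gamma\ge0$ and lapse rate $\lambda\ge0$ satisfy $\gamma<p<1-\lambda$, and $u_0$ is determined by $G(0)=p$. The QUEST procedure of Watson and Pelli (1983) uses the posterior mode under (1.4), with $H$ an extreme value c.d.f. The ZEST procedure of King-Smith et al. (1994) uses the posterior mean. A logistic $H$ gives the three- and four-parameter logistic models of adaptive testing.

Condition (1.2) fails whenever $\gamma+\lambda>0$, and the likelihood equation can then have several roots (Samejima (1973)). For this reason Chang and Ying (2009) replace the three-parameter logistic likelihood equation by a monotone approximation. They allow the item parameters to vary, which is not done here, but they assume that the model is true. So does Kujala (2016), in his theory of information-maximizing designs.

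Esponda, Pouzo and Yamamoto (2021) study Bayesian recursions under wrong models, with finitely many actions. Their one-parameter convergence theory supposes that every design has a unique best-fitting parameter. Under (1.4) this can fail, since two distant groups of levels can produce two equally high peaks in the expected log-likelihood.

This paper asks what takes the place of the monotone score: *for which shapes $H$ is ML recursion consistent for every monotone $M$, whatever guessing and lapse rates are assumed?* Among smooth shapes, the answer is precisely those with a log-concave density. We know of no earlier consistency theorem for these procedures that allows both guessing and an arbitrary monotone $M$.

Section 2 defines a class of rules which contains the procedures above, with levels chosen from a continuum. Section 3 proves consistency on any bounded range when $h$ is log-concave, and gives the limiting distribution. Section 4 removes the bound on the range for densities with exponential tails. Section 5 shows that log-concavity is necessary, and that (1.1) cannot be replaced by (1.3).

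## 2. Likelihood Rules

Let $G$ be as in (1.4), and suppose that $g=G'$ is locally Lipschitz. This is automatic when $h$ is log-concave. For $0\le q\le1$ and $0<v<1$ put

$$r(q,v)=\frac{q-v}{v(1-v)},\qquad j(q,v)=-\frac{\partial r}{\partial v}=\frac q{v^2}+\frac{1-q}{(1-v)^2}\ge1. \tag{2.1}$$

Let $f(u,q)=g(-u)\,r(q,G(-u))$. The $n$th score function is

$$S_n(t)=S_0(t)+\sum_{i=1}^n f(t-x_i,Y_i),\qquad t\in\mathbb R. \tag{2.2}$$

The sum is minus the derivative of the working log-likelihood. The initial score $S_0$ is any continuous function, for example minus the derivative of a log prior density.

Since $f$ is affine in $q$, an observation at $x$ adds on average

$$F(t,x)=g(x-t)\,r(M(x),G(x-t))$$

to the score at $t$. Thus

$$S_n=S_0+D_n+N_n,\qquad D_n(t)=\sum_{i=1}^nF(t,x_i), \tag{2.3}$$

where $N_n(t)$ is a martingale for each $t$.

The levels are confined to a range, either a bounded interval $[A,B]$ or $\mathbb R$. A *root rule* chooses $x_{n+1}$, for $n\ge1$, to be any zero of $S_n$ in the range. On $[A,B]$ it may also choose $A$ if $S_n(A)\ge0$, or $B$ if $S_n(B)\le0$. Choosing any local or global maximum of the likelihood, or of a smooth posterior density, gives a root rule. By *ML recursion* we mean the rule with $S_0=0$ that chooses a global maximum. A bounded range is natural for ML recursion, since under (1.4) the likelihood need not attain its supremum on $\mathbb R$ even after both responses have been seen.

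More generally, call a rule on $[A,B]$ a *likelihood rule* if, almost surely, for every $\varepsilon>0$ and all sufficiently large $n$,

$$\begin{aligned}
x_{n+1}<B-\varepsilon\ &\Longrightarrow\ \max_{A\le t\le x_{n+1}}S_n(t)\ge-\varepsilon n,\\
x_{n+1}>A+\varepsilon\ &\Longrightarrow\ \min_{x_{n+1}\le t\le B}S_n(t)\le\varepsilon n.
\end{aligned} \tag{2.4}$$

Every root rule on $[A,B]$ is a likelihood rule.

So are the posterior mean and median rules, for any prior $\pi$ with support $[A,B]$. To see this, take $S_0=0$ and let $Cn$ be a Lipschitz constant for $S_n$ on $[A,B]$. Suppose the first line of (2.4) fails at $x=x_{n+1}$, and let $a=\min\{\varepsilon/3,\varepsilon/(6C)\}$. The log-likelihood then has slope at least $\varepsilon n/2$ on $[A,x+3a]$. Hence the posterior probability of $[A,x+a]$ is at most

$$e^{-\varepsilon an/2}\big/\pi[x+2a,\,x+3a].$$

This tends to zero uniformly in $x$. For large $n$ the posterior mean and median therefore exceed $x$, a contradiction. The second line is proved in the same way.

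All of these definitions are preserved by the reflection

$$x\to-x,\quad Y\to1-Y,\quad p\to1-p,\quad G(u)\to1-G(-u),\quad S_n(t)\to-S_n(-t). \tag{2.5}$$

## 3. Consistency of Likelihood Rules on a Bounded Range

**Theorem 1.** *Suppose that $h$ is log-concave and that $M$ satisfies (1.1) with $A<\theta<B$. Then, for any $\gamma$ and $\lambda$, every likelihood rule on $[A,B]$ has $x_n\to\theta$ almost surely.*

The logistic, normal and extreme value densities are all log-concave. No relation is required between the slope, floor or ceiling of $G$ and those of $M$.

The difficulty which does not arise with monotone scores is the following. While the rule samples to the left of $\theta$, a second peak of the likelihood may grow on the right, and the rule may leap to it. Such leaps might recur forever.

The proof shows that, apart from noise, a leap cannot land as far from $\theta$ as the design already extends. Take $\theta=0$, and suppose the design lies in $[-t,t]$. For every $c\le0$, the curve $G(x^+-t)$ lies between the fitted curves $G(x-t)$ and $G(x-c)$ on this interval. This middle curve is flat to the left of $0$ and at most $p$ to the right, so $M$ crosses it at most once. Lemma 1 converts one crossing into a comparison of the scores at $c$ and $t$. Its normalization is the single-crossing device of Karlin and Rubin (1956).

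For $u_1\le u_2$ write

$$J_x(u_1,u_2)=r(M(x),G(u_1))-r(M(x),G(u_2))=\int_{u_1}^{u_2}j(M(x),G(s))\,g(s)\,ds. \tag{3.1}$$

By (2.1), $J_x(u_1,u_2)\ge G(u_2)-G(u_1)$.

**Lemma 1.** *Let $g$ be log-concave, let $c<t$ and $z$ be real, and put $\rho=g(z-t)/g(z-c)$. Suppose that $x$ and $u$ satisfy*

$$x-t\le u\le x-c,\qquad (x-z)\{M(x)-G(u)\}\ge0. \tag{3.2}$$

*Then*

$$F(t,x)-g(x-t)J_x(x-t,u)\ \ge\ \rho\,\{F(c,x)+g(x-c)J_x(u,x-c)\}. \tag{3.3}$$

**Proof of Lemma 1**

The left side of (3.3) minus the right side equals

$$\{g(x-t)-\rho\,g(x-c)\}\ r(M(x),G(u)).$$

By log-concavity, $g(x-t)/g(x-c)$ is nondecreasing in $x$, and it equals $\rho$ at $x=z$. So both factors are nonnegative if $x>z$, both are nonpositive if $x<z$, and the first vanishes if $x=z$. ∎

**Proof of Theorem 1**

Take $\theta=0$ and put $T=1+\max(|A|,B)$. By the martingale SLLN in the Appendix, almost surely

$$N_n(t)/n\to0\quad\text{for every rational }t. \tag{3.4}$$

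The rest of the argument applies to any path in $[A,B]$ which satisfies (2.4) and (3.4). The functions $D_n/n$ and $N_n/n$ have a common Lipschitz constant on $[-T,T]$, so

$$\sup_{|t|\le T}|S_n(t)-D_n(t)|=o(n). \tag{3.5}$$

Suppose that $R=\limsup|x_n|>0$. By (2.5) we may assume that $\limsup x_n=R$. Let $g_0$ and $g_1$ be the minimum and maximum of $g$ on $[-2T,2T]$. Fix $t\in(R,T]$, so that $|x_i|\le t$ for all but finitely many $i$. Put

$$z=\inf\{x\ge-t: M(x)\ge G(-t)\}. \tag{3.6}$$

Then $-t\le z\le0$, because $G(-t)<p$.

Let $|x|\le t$, $-T\le c\le0$, and $u=x^+-t$. We check (3.2). First, $x-t\le u\le x\le x-c$. If $x\le0$, then $G(u)=G(-t)$, and the sign condition follows from (3.6) and the monotonicity of $M$. If $x>0$, then $x>z$ and $G(u)\le p<M(x)$.

Lemma 1 therefore applies, with $g_0/g_1\le\rho\le g_1/g_0$. The two $J_x$ terms in (3.3) are nonnegative, and their sum is at least $G(x-c)-G(x-t)\ge g_0R$. Hence

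$$F(t,x)\ge\rho F(c,x)+g_0^3R/g_1,\qquad |x|\le t,\quad -T\le c\le0. \tag{3.7}$$

It is important that $\rho$ does not depend on $x$.

For $0<x\le t$ we have $F(t,x)\ge g_0\{M(x)-G(x-t)\}$. Treating $x\le R/2$ and $x>R/2$ separately gives

$$F(t,x)\ge g_0\min\{p-G(-R/2),\ M(R/2)-p\},\qquad 0<x\le t. \tag{3.8}$$

Let $\kappa>0$ be the smaller of $g_0^3R/g_1$ and the right side of (3.8). It does not depend on $t$.

We now split the path at a last visit, in the spirit of Sellke's upcrossing argument. Let $m=m(n)$ be the largest integer in $\{1,\ldots,n-1\}$ for which $x_{m+1}\le0$, with $m=0$ if there is none. By (3.8),

$$D_n(t)-D_m(t)\ge\kappa(n-m)-O(1). \tag{3.9}$$

We also have

$$D_m(t)\ge\kappa m-o(n). \tag{3.10}$$

This is trivial if $m(n)$ is bounded. Otherwise $m(n)\to\infty$, and (2.4) and (3.5) give points $c_m\in[A,0]$ with $D_m(c_m)\ge-o(m)$. Summing (3.7) over $x_1,\ldots,x_m$ with $c=c_m$ gives (3.10). The finitely many levels outside $[-t,t]$ contribute $O(1)$.

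By (3.5), (3.9) and (3.10),

$$\liminf_n S_n(t)/n\ge\kappa\quad\text{for every }t\in(R,T].$$

The common Lipschitz bound now yields an $a\in(0,R)$ such that $S_n\ge\kappa n/2$ throughout $[R-a,T]$ for all large $n$. Apply the second line of (2.4) with $\varepsilon<\min(\kappa/2,|A|)$. It shows that $x_{n+1}<R-a$ for all large $n$, which contradicts $\limsup x_n=R$. ∎

Once the levels converge, a root rule behaves like a Robbins–Monro rule, as Wu (1985) argued for the logit model.

**Corollary 1.** *In Theorem 1, let the rule be a root rule, and let $h$ and $S_0$ be twice continuously differentiable. Put $b=g(0)$, and suppose that $\beta=M'(\theta)$ exists and exceeds $b/2$. Then*

$$n^{1/2}(x_n-\theta)\ \to\ N\!\left(0,\ \frac{p(1-p)}{b(2\beta-b)}\right)\quad\text{in distribution.}$$

**Proof of Corollary 1**

Almost surely $x_n\to\theta$ and $n^{-1}\sum_1^n Y_i\to p$. Hence $S_n'(t)/n\to b^2/\{p(1-p)\}$ as $n\to\infty$ and $t\to\theta$. Also $S_n''=O(n)$ near $\theta$.

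For large $n$ we have $S_{n-1}(x_n)=S_n(x_{n+1})=0$, so that

$$S_n(x_n)=f(0,Y_n)=b(Y_n-p)/\{p(1-p)\}.$$

The mean value theorem gives $x_{n+1}-x_n=O(1/n)$. Thus $S_n'=S_{n-1}'(x_n)+O(1)$ between $x_n$ and $x_{n+1}$. It follows that, almost surely,

$$x_{n+1}=x_n-a_n(Y_n-p)/n+O(n^{-2}),$$

where $a_n$ is $\mathfrak F_{n-1}$-measurable and tends to $1/b$. Apply Fabian's theorem (see the Appendix) with $U_n=x_n-\theta$, $\xi_n=Y_n-M(x_n)$, $\Gamma=\beta/b$ and $\Psi=-1/b$. ∎

## 4. Consistency of Root Rules on the Whole Line

**Theorem 2.** *Suppose that $M$ satisfies (1.1) and that $h$ is log-concave and continuously differentiable. Suppose also that*

$$|h'|\le Lh\ \text{ for some }L\ge1,\qquad \frac{\operatorname{sgn}(t)\,S_0(t)}{\log|t|}\to\infty\ \text{ as }|t|\to\infty. \tag{4.1}$$

*Then, for any $\gamma$ and $\lambda$, each $S_n$ has a zero, and every root rule on $\mathbb R$ has $x_n\to\theta$ almost surely.*

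**Remark.** Theorem 2 covers the posterior mode in the three- and four-parameter logistic models with a normal prior. Corollary 1 holds here with the same proof. The first condition in (4.1) excludes normal and extreme value links, for which we prove consistency only on bounded ranges.

Since $g(s)\ge g(u)e^{-L|s-u|}$, we have $g\le L\min(G,1-G)$. Therefore

$$|f(u,y)|\le L,\qquad |\partial f(u,y)/\partial u|\le2L\,|f(u,y)|,\qquad y=0,1. \tag{4.2}$$

In particular $S_n-S_0$ is bounded, so $S_n$ has a zero. The second moment of the score increment at $t$, for an observation at $x$, is

$$Q(t,x)=g(x-t)^2\,j(M(x),G(x-t)).$$

Put $V_n(t)=\sum_{1}^nQ(t,x_i)$. By (4.2), $V_n(s)\le e^{4L}V_n(t)$ whenever $|s-t|\le1$.

Far from the data the drift of the score is very small, and the strong law no longer controls the noise. Lemma 2 bounds the noise by a small multiple of $V_n$, plus a term that $S_0$ dominates. The $J_x$ terms in Lemma 1 will absorb the multiple of $V_n$.

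**Lemma 2.** *Assume (4.1) and let $\kappa>0$. Almost surely there is a finite $K$ such that*

$$|N_n(t)|\le\kappa V_n(t)+K\log(2+|t|)\quad\text{for all }n\text{ and }t.$$

**Proof of Lemma 2**

Let $C=4L^2$ and $0<a\le1/C$. Fix $s$, and let $W_n$ be one of the four martingales $\pm N_n(s)$, $\pm N_n'(s)$. By (4.2), its increments are bounded by $C$ and have conditional variance at most $CQ(s,x_n)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp\{aW_n-a^2CV_n(s)\}$ is a supermartingale. By the maximal inequality,

$$Z(s)=\sup_{n\ge0}\big[\max\{|N_n(s)|,|N_n'(s)|\}-aCV_n(s)\big]$$

satisfies $P\{Z(s)>y\}\le4e^{-ay}$. Hence $Ee^{aZ(s)/2}\le5$.

For integers $k$ let $Z_k=\int_k^{k+1}Z(s)\,ds$. Jensen's inequality gives $Ee^{aZ_k/2}\le5$. By Borel–Cantelli, $\sup_kZ_k/\log(2+|k|)$ is almost surely finite. For $t\in[k,k+1]$,

$$|N_n(t)|\le\int_k^{k+1}\{|N_n(s)|+|N_n'(s)|\}\,ds\le2Z_k+2aCe^{4L}V_n(t).$$

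Choose $a$ so that $2aCe^{4L}\le\kappa$. ∎

**Proof of Theorem 2**

Take $\theta=0$. By (4.2), (3.4) holds almost surely. In view of the pathwise argument of Section 3, it suffices to show that $x_n$ is bounded.

Choose $0<\eta\le1$ so that $G(\eta)<M(1)$ and one of the following holds:

(i) $M(-\eta)>\gamma$;

(ii) $M(x)\le\gamma$ for all $x<0$.

Let $t>2$, and in case (i) let $t$ be so large that $G(2-t)<M(-\eta)$. In case (i), put $u=(x+\eta)^+-t$ and define $z$ by (3.6), so that $z\le-\eta$. In case (ii), put $u=x+\eta-t$ and $z=0$. In both cases

$$x-t+\eta\le u\le x-c-\eta,\qquad |x|\le t,\quad c\le z. \tag{4.3}$$

The sign condition in (3.2) also holds for $|x|\le t$:

- For $1\le x\le t$, we have $G(u)\le G(\eta)<M(x)$.
- For $-\eta\le x\le1$ in case (i), and for $0<x\le1$ in case (ii), we have $G(u)\le G(2-t)<M(x)$.
- For the remaining $x$, use (3.6) in case (i), and $G>\gamma$ in case (ii).

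The logarithm of the integrand in (3.1) has derivative at most $3L$ in absolute value. So (4.3) implies, with $\kappa=\eta e^{-3L}$, that

$$g(x-t)J_x(x-t,u)\ge\kappa Q(t,x),\qquad g(x-c)J_x(u,x-c)\ge\kappa Q(c,x).$$

Lemma 1 now gives

$$F(t,x)-\kappa Q(t,x)\ge\rho\,\{F(c,x)+\kappa Q(c,x)\},\qquad |x|\le t,\quad c\le z, \tag{4.4}$$

and the sign condition gives

$$F(t,x)-\kappa Q(t,x)\ge g(x-t)\,r(M(x),G(u))\ge0,\qquad z<x\le t. \tag{4.5}$$

Fix a path on which Lemma 2 holds for this $\kappa$. Suppose that $|x_1|,\ldots,|x_n|\le t$, and write $U_k=D_k(t)-\kappa V_k(t)$. Let $m$ be the largest integer in $\{1,\ldots,n-1\}$ with $x_{m+1}\le z$, or $0$ if there is none. By (4.2) and (4.5),

$$U_n\ge U_m-L-\kappa L^2.$$

If $m=0$, then $U_m=0$. Otherwise $c=x_{m+1}$ is a zero of $S_m$, and (4.4) and Lemma 2 give

$$U_m\ge\rho\,\{D_m(c)+\kappa V_m(c)\}\ge\rho\,\{-S_0(c)-K\log(2+|c|)\}.$$

By (4.1), there is a $c_0>0$ such that the last bracket is nonnegative for $c\le-c_0$. If $-c_0<c\le z$, the bracket is bounded and $0\le z-c\le c_0$, so that $\rho\le L/\min_{[0,c_0]}g$. Thus $U_n\ge-K'$, where $K'$ depends on the path but not on $n$ or $t$. A second use of Lemma 2 gives

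$$S_n(t)\ge S_0(t)-K'-K\log(2+t).$$

By (4.1) and (2.5), there is therefore a finite $t_0>|x_1|$ such that

$$S_n(-t)<0<S_n(t)\quad\text{whenever }t\ge t_0\text{ and }|x_1|,\ldots,|x_n|\le t.$$

By induction on $n$, every zero of every $S_n$ lies in $(-t_0,t_0)$. ∎

## 5. Inconsistency Without Log-Concavity or Monotonicity

The next result is the converse of Theorem 1.

**Theorem 3.** *Let $h$ be positive, twice continuously differentiable, and not log-concave, and let $0<p<1$. Then there are rates $\gamma,\lambda$ and a range $[A,B]$ with the following property. If $M(A)<p/2$ and $M(B)>(1+p)/2$, then ML recursion started at $A$ has, with positive probability, $x_n\in\{A,B\}$ for all $n$.*

The curve $M$ here may be smooth and strictly increasing. Thus a smooth shape $H$ gives consistency for all rates, all bounded ranges and all monotone curves if and only if $h$ is log-concave.

**Proof of Theorem 3**

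Choose $u_0$ and $d,k>0$ with $(\log h)''\ge k$ on $[u_0-d,u_0+d]$. Take $[A,B]=[0,d]$ and

$$G(u)=p+\alpha\{H(u+u_0)-H(u_0)\},\qquad 0<\alpha<\min(p,1-p)/4.$$

This has the form (1.4). Suppose the data consist of $n_0$ responses at $0$ with mean $q_0\le p/2$, and $n_1$ responses at $d$ with mean $q_1\ge(1+p)/2$. Then

$$S_n(t)=n_1\,g(d-t)\,r(q_1,G(d-t))-n_0\,g(-t)\,|r(q_0,G(-t))|. \tag{5.1}$$

If $n_0n_1=0$, the likelihood is strictly monotone. Otherwise consider the ratio of the first product in (5.1) to the second. On $[0,d]$ its logarithm has derivative

$$(\log g)'(-t)-(\log g)'(d-t)+O(\alpha)\le-kd+O(\alpha),$$

uniformly in $q_0$ and $q_1$. Fix $\alpha$ so small that this is negative. Then $S_n$ has at most one zero in $[0,d]$ and can change sign only from positive to negative. In either case the likelihood is maximized only at endpoints.

Draw the responses at $0$ and at $d$ from two independent i.i.d. sequences. A random walk with positive drift has a positive chance of never going below zero. So with positive probability all running means of the first sequence are at most $p/2$, and all those of the second are at least $(1+p)/2$. On this event the theorem follows by induction. ∎

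**Remark.** The same failure can occur with $\gamma=\lambda=0$. Let $H$ be the Cauchy c.d.f., and take $G(u)=H(\sigma(u-1))$ and $p=H(-\sigma)$. Let the range be $[0,d]$ with $d=0.9$, and let $M(0)=0$ and $M(d)=1$. For data at the endpoints, the log-likelihood is a constant plus $n_0\psi(t)+n_1\phi(d-t)$, where

$$\phi(s)=\log\frac{G(s)}p,\qquad\psi(s)=\log\frac{1-G(-s)}{1-p}.$$

It is maximized only at endpoints if

$$\Delta(s)=1-\phi(s)/\phi(d)-\psi(d-s)/\psi(d)$$

is positive on $(0,d)$. As $\sigma\to\infty$, $G(u)/p\to1/(1-u)$ in $C^1[-d,d]$. Hence, in $C^1[0,d]$,

$$\Delta(s)\to\frac{s\,\{1-\chi(s)/\chi(d)\}}{d(1+d-s)},\qquad \chi(s)=\frac{1+d-s}{s}\log\frac1{1-s}.$$

The power series of $\chi$ shows that it is convex, and $\chi(0)=1.9<2.5<\chi(d)$. So the limit is positive on $(0,d)$ and has nonzero slope at both ends. Since $\Delta(0)=\Delta(d)=0$, $\Delta$ is positive on $(0,d)$ for large $\sigma$. ML recursion started at $0$ then never leaves the endpoints.

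Sellke's theorem holds under (1.3), which does not require $M$ to be monotone. The last theorem shows that an arbitrarily small allowance for guessing and lapses destroys this property. Let $\Phi$ be the standard normal c.d.f.

**Theorem 4.** *Let $p=1/2$ and $G=\gamma+(1-2\gamma)\Phi$, where $0<\gamma<1/2$. There are a range $[-B,B]$ and a curve $M$ satisfying (1.3) with $\theta=0$ such that ML recursion started at $-B$ has, with positive probability, $|x_n|\ge1$ for all $n$.*

In the example, the rule piles up observations at one endpoint. A run of responses just inside the range then makes it leap to the other endpoint, where the same thing happens again.

**Proof of Theorem 4**

There are positive constants $C_1,C_2$, depending only on $\gamma$, such that for $t\ge0$ and all $u$,

$$0\le f(t,\tfrac12)\le C_2\min(t,1)\,e^{-t^2/2},\qquad f(u,0)\le-C_1e^{-u^2/2},\qquad|f|\le C_2. \tag{5.2}$$

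Choose $\kappa,\eta,w,\delta,\varepsilon,N_0$ in this order. Each is chosen in terms of $\gamma$ and its predecessors, with $w$ and $N_0$ sufficiently large and the others sufficiently small. Put $B=w+1$ and

$$M(x)=\tfrac12-\varepsilon\ \ (x\le-B),\qquad M(x)=0\ \ (-B<x<0),\qquad M(-x)=1-M(x).$$

This curve satisfies (1.3).

Draw the responses at the two endpoints from independent i.i.d. sequences. Let $E$ be the event on which both of the following hold:

- The first $N_0$ responses at $-B$ are $1,0,1,0,\ldots$
- In each sequence and for every $l$, the sum of the first $l$ values of $Y-\frac12$ is at most $2\varepsilon l+\varepsilon N_0$ in absolute value.

By the strong law, $P(E)>0$ for large $N_0$. Assume that $E$ occurs. The first $N_0$ levels then all equal $-B$, because the running mean of the responses is at least $\frac12$. For $n\ge N_0$, replacing every endpoint response by $\frac12$ changes $S_n$ by at most $8C_2\varepsilon n$, and changes the log-likelihood by $O(\varepsilon n)$.

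Divide time into stages, the first beginning at $N_0$. A stage begins at a time $N$ when at least $(1-\delta)N$ observations are at one endpoint. It ends, and the next begins, when the proportion at the other endpoint first reaches $1-\delta$.

Consider one stage. By reflection and translation, take the range to be $[0,2B]$ and the starting endpoint to be $0$. The target is then at $w+1$. It suffices to show that every level chosen during the stage lies in $[0,w]\cup\{2B\}$.

Suppose this holds up to time $n$. Let $a\ge N/2$ be the total number of observations at $0$. Let $k$ be the number taken in $(0,w]$ after time $N$, and let $\sum^*$ denote summation over these. Their responses are all $0$. There are at most $\delta N\le2\delta a$ older observations away from $0$. A response of $\frac12$ at $2B$ makes a nonpositive contribution to the score on the range. Therefore

$$S_n(t)\le af(t,\tfrac12)-C_1\sum\nolimits^*e^{-(t-x_i)^2/2}+2C_2\delta a+8C_2\varepsilon n,\qquad0\le t\le2B. \tag{5.3}$$

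Let $\tau$ be the first time in the stage, if there is one, at which $k\ge\kappa a$.

*Before $\tau$.* We show inductively that the new levels lie in $[0,1]$. If they have done so up to time $n<\tau$, then at most $(\kappa+2\delta)a$ observations are away from $0$, and $n\le3a$. With responses $\frac12$, the observations at $0$ make the log-likelihood at $0$ exceed that at every $t\ge1$ by at least a fixed positive multiple of $a$. Since $\log G$ and $\log(1-G)$ are bounded, all other contributions are $O((\kappa+\delta+\varepsilon)a)$. Hence $x_{n+1}\le1$.

If $0<x_{n+1}\le\eta$, then $S_n(x_{n+1})=0$, and (5.2) and (5.3) give

$$C_1e^{-1/2}k\le C_2(\eta+2\delta+24\varepsilon)a.$$

By the choice of constants, $k\le\kappa a/4$. Since $a$ is nondecreasing, at time $\tau$ at most $\kappa a/4+1\le\kappa a/2$ of the new observations lie in $(0,\eta]$. So at least $\kappa a/2$ lie in $(\eta,1]$.

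*From $\tau$ on.* We show inductively that the new levels lie in $(0,w]\cup\{2B\}$. As long as they do, $a$ stays fixed and $a\le k/\kappa$. Until the stage ends we have $\delta n<a+k+\delta N$, and hence $n\le3k/(\kappa\delta)$.

For $t\ge w$, the observations in $(\eta,1]$ and the choice of $w$ give

$$C_1\sum\nolimits^*e^{-(t-x_i)^2/2}\ \ge\ \tfrac12C_1\kappa a\,e^{\eta w-1/2}e^{-t^2/2}\ \ge\ 2af(t,\tfrac12).$$

Also $f(0,\frac12)=0$. Thus, both at $t=0$ and for $w\le t\le2B$, (5.3) yields

$$S_n(t)\le k\left\{-\tfrac12C_1e^{-2B^2}+\frac{2C_2\delta}{\kappa}+\frac{24C_2\varepsilon}{\kappa\delta}\right\}<0,$$

by the choice of $\delta$ and then of $\varepsilon$. The likelihood has positive slope at all these points, so $x_{n+1}\in(0,w)\cup\{2B\}$. This completes the induction. ∎

## Appendix

The first result is a special case of Theorem 2.18 of Hall and Heyde (1980).

**A Martingale SLLN.** If $\xi_1,\xi_2,\ldots$ are uniformly bounded martingale differences, then $n^{-1}\sum_1^n\xi_i\to0$ almost surely.

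The second is a special case of Theorem 2.2 of Fabian (1968).

**Theorem (Fabian).** Let $\xi_n$ be uniformly bounded martingale differences with respect to $\{\mathfrak F_n\}$. Let $U_n,\Gamma_n,\Psi_n$ be $\mathfrak F_{n-1}$-measurable, and suppose that

$$U_{n+1}=(1-\Gamma_n/n)U_n+\Psi_n\xi_n/n+T_n/n^{3/2}.$$

Suppose that, almost surely, $T_n\to0$, $\Gamma_n\to\Gamma$, $\Psi_n\to\Psi$ and $E(\xi_n^2\mid\mathfrak F_{n-1})\to\sigma^2$, where the limits are constants and $\Gamma>1/2$. Then $n^{1/2}U_n$ converges in distribution to $N(0,\Psi^2\sigma^2/(2\Gamma-1))$.

## Bibliography

Chang, H.-H. and Ying, Z. (2009). Nonlinear sequential designs for logistic item response theory models with applications to computerized adaptive tests. *Ann. Statist.* 37, 1466–1488.

Esponda, I., Pouzo, D. and Yamamoto, Y. (2021). Asymptotic behavior of Bayesian learners with misspecified models. *J. Econom. Theory* 195, 105260.

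Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1327–1332.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* 27, 272–299.

King-Smith, P. E., Grigsby, S. S., Vingrys, A. J., Benes, S. C. and Supowit, A. (1994). Efficient and unbiased modifications of the QUEST threshold method: theory, simulations, experimental evaluation and practical implementation. *Vision Research* 34, 885–912.

Kujala, J. V. (2016). Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. *Bernoulli* 22, 615–651.

Samejima, F. (1973). A comment on Birnbaum's three-parameter logistic model in the latent trait theory. *Psychometrika* 38, 221–233.

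Sellke, T. (1986). Consistency of maximum likelihood recursion in stochastic approximation. Technical Report 86-6, Department of Statistics, Purdue University.

Watson, A. B. and Pelli, D. G. (1983). QUEST: a Bayesian adaptive psychometric method. *Perception & Psychophysics* 33, 113–120.

Wu, C. F. J. (1985). Efficient sequential designs with binary data. *J. Amer. Statist. Assoc.* 80, 974–984.

Ying, Z. and Wu, C. F. J. (1997). An asymptotic theory of sequential designs based on maximum likelihood recursions. *Statistica Sinica* 7, 75–91.
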